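# Spurious Minima in Rank Reduction of Correlation Matrices: The Exact Threshold for Chordal Weight Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a low-rank correlation matrix is fitted with weights that vanish outside a given pattern, how many factors rule out non-optimal local minima for every symmetric target matrix? We answer this exactly for chordal patterns. The rank must exceed the largest number of colours in a colouring of a block of the pattern that repeats a colour in the block and in each of its minimal separators. Deciding this condition is coNP-complete. The least sufficient rank is 2 for tridiagonal weights, 4 for five diagonals, $\lfloor n/2\rfloor+3$ for seven diagonals, and $n$ for the weights of a trigger swap. Among all patterns, chordal or not, rank three suffices exactly for cactus graphs. The general counterexamples use targets that need not be correlation matrices. Positive definite targets attain the thresholds for five diagonals and for the trigger swap. With suitable zero–one weights inside a band of eleven or more diagonals, they too require a rank proportional to $n$. Each local minimum that we construct attracts the majorization algorithm from an open set of starting points.

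**Key words:** rank, correlation matrix, majorization, local minima, chordal graph

**JEL Classification:** C61, G13

## 1 Introduction

The value of an interest rate derivative often depends on only a few entries of the correlation matrix. For a ratchet cap these are the correlations between neighbouring rates. For a trigger swap they are the entries of the first two rows. Rebonato (2002, Section 9.3) therefore gives weight one to those entries and weight zero to the rest. Pietersz & Groenen (2004, Section 5.2) applied their majorization algorithm to both weight matrices, with ten rates and three factors, and it reached an exact fit in both cases.

That these exact fits exist follows from matrix completion theory. That a descent method finds them is another matter. We ask how many factors a pattern of weights requires before a descent method can no longer be caught in a wrong local minimum.

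A *configuration* is a matrix $\mathbf X\in\mathbb R^{n\times d}$ whose rows $\mathbf x_i$ have unit length. We write $y_{ij}=\langle\mathbf x_i,\mathbf x_j\rangle$ and take $d\ge2$. The problem is

$$
\text{minimize}\quad f(\mathbf X)=\sum_{i<j}w_{ij}(r_{ij}-y_{ij})^2\quad\text{over configurations }\mathbf X\in\mathbb R^{n\times d}. \tag{1}
$$

The weights are nonnegative. The *target* $\mathbf R=(r_{ij})$ is symmetric with unit diagonal, and is otherwise arbitrary unless we say so. A *pattern* is a graph $G$ on $\{1,\dots,n\}$ with at least one edge. A symmetric matrix is *supported on* $G$ if its off-diagonal entries vanish outside the edges of $G$.

We call a configuration *optimal* if no correlation matrix, of any rank, fits better. A *second-order point* is a stationary point of (1) at which the Hessian on the product of spheres is positive semidefinite. Every local minimum is one. The pattern $G$ is *safe at rank $d$* if every second-order point is optimal, for all weights supported on $G$ and all targets. If $\mathbf R$ is a correlation matrix, optimal means that every weighted entry is fitted exactly.

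We prove the following.

(i) A chordal pattern is safe at rank $d$ if and only if $d>\kappa(G)$, where $\kappa(G)$ is a colouring number defined in Section 4 (Theorem 1). Deciding this is coNP-complete (Proposition 1).

(ii) The ratchet cap pattern is safe at rank 2. The trigger swap pattern has exact fits at rank 3, but is unsafe at every rank below $n$, even for positive definite targets. The particular target of Pietersz and Groenen escapes this failure (Propositions 2 and 3).

(iii) Five diagonals are safe at rank 4 for every $n$, while seven diagonals require rank $\lfloor n/2\rfloor+3$ (Proposition 2). For positive definite targets and suitable zero–one weights inside a band of half-width $b\ge5$, spurious minima occur at rank $n-4n/b+2$ whenever $n/b\ge4$ is an integer (Theorem 2).

(iv) An arbitrary pattern is safe at rank 3 if and only if it is a cactus (Theorem 3).

We begin with earlier work. We then reduce the question to one about stress matrices, prove the threshold theorem, and apply it to particular patterns. One estimate is deferred to the appendix.

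## 2 Literature Review

Four lines of work bear on the question.

First, there is the existence of low-rank fits. We use the following result (Laurent & Varvitsiotis 2014, Lemma 3).

**Completion theorem.** *If $G$ is contained in a chordal graph whose cliques have at most $\omega$ vertices, then every correlation matrix agrees on $G$ with a correlation matrix of rank at most $\omega$.*

For $d\ge\omega$, the optimal configurations are therefore exactly the global minimizers of (1). The theorem says nothing about local minima.

Second, there is the factorization method of Burer & Monteiro (2003). Rank-deficient second-order points are optimal (Journée et al. 2010), which gives safety at $d\ge n$. For *linear* objectives, Boumal, Voroninski & Bandeira (2020) showed that $d(d+1)/2>n$ suffices for almost every cost and that $d>n/2$ suffices for every cost. Wu (2026) obtains a bound in terms of the rank-width of the cost matrix, for second-order points that satisfy a non-flatness condition.

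The closest earlier result is that of O'Carroll, Srinivas & Vijayaraghavan (2022), who constructed spurious minima of linear objectives for $2\le d\le n/2$. They place pairs of rows on the coordinate axes and use a multiplier matrix that is barely indefinite. Our lower bound extends this idea to arbitrary colour classes and adapts it to a prescribed pattern. The upper bound shows that, on chordal patterns, no other mechanism reaches a higher rank.

Third, there are least squares objectives. Yalçın et al. (2022) give structured completion problems with exponentially many spurious minima. For distance geometry on the complete graph, Criscitiello et al. (2025) give spurious minima with coinciding points and prove that extra dimensions remove them. Yan & Zhao (2026) show that one extra dimension suffices there, for exact data and equal weights. Blekherman et al. (2024) find spurious second-order points for sums of squares at ranks where a representation always exists. Levin, Kileel & Boumal (2025) give a general framework for guarantees that hold for all objectives. We know of no earlier determination of the worst-case rank as a function of a chordal pattern.

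Fourth, we borrow two tools. Stresses and flexes come from rigidity theory (Connelly & Whiteley 1996). Maximizing the number of colours while repeating a colour in prescribed sets is the upper chromatic number problem of Voloshin (1995). Its link with covering problems, which underlies Proposition 1, is studied by Bujtás & Tuza (2015).

## 3 Stresses and Traps

The *stress* of a configuration $\mathbf X$ is the symmetric matrix $\mathbf S$ with

$$
s_{ij}=w_{ij}(y_{ij}-r_{ij})\quad(i\ne j),\qquad s_{ii}=-\sum_{j\ne i}s_{ij}y_{ij}.
$$

Let $\tilde{\mathbf X}$ be another configuration, with any number of columns. Since $\operatorname{tr}(\mathbf X^T\mathbf S\mathbf X)=0$, expanding the squares gives

$$
f(\tilde{\mathbf X})-f(\mathbf X)=\operatorname{tr}(\tilde{\mathbf X}^T\mathbf S\tilde{\mathbf X})+\eta^2,\qquad \eta^2:=\sum_{i<j}w_{ij}(\tilde y_{ij}-y_{ij})^2. \tag{2}
$$

Row $i$ of $\mathbf{SX}$ is orthogonal to $\mathbf x_i$, so $\mathbf X$ is stationary exactly when $\mathbf{SX}=\mathbf 0$. It is a second-order point if, in addition,

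$$
h(\mathbf V):=\operatorname{tr}(\mathbf V^T\mathbf S\mathbf V)+\sum_{i<j}w_{ij}\big(\langle\mathbf v_i,\mathbf x_j\rangle+\langle\mathbf x_i,\mathbf v_j\rangle\big)^2\ \ge\ 0 \tag{3}
$$

whenever $\mathbf v_i\perp\mathbf x_i$ for all $i$.

A stationary point is optimal if and only if $\mathbf S\succeq0$. Sufficiency is clear from (2). Conversely, suppose $\mathbf u^T\mathbf S\mathbf u<0$. Append the column $t\mathbf u$ to $\mathbf X$ and normalize the rows. By (2), $f$ changes by $t^2\mathbf u^T\mathbf S\mathbf u+O(t^4)$.

A *flex* of $\mathbf X$ on $G$ is a matrix $\mathbf V\in\mathbb R^{n\times d}$ such that $\mathbf{VX}^T+\m\mathbf{XV}^T$ vanishes on the diagonal and on the edges of $G$. A *trap of width $d$* on $G$ is a configuration $\mathbf X\in\mathbb R^{n\times d}$, together with a symmetric matrix $\mathbf S$ supported on $G$, such that

$$
\mathbf{SX}=\mathbf 0,\qquad \mathbf S\not\succeq0,\qquad \operatorname{tr}(\mathbf V^T\mathbf S\mathbf V)\ge0\ \text{ for every flex }\mathbf V .
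$$

By (3), a non-optimal second-order point and its stress form a trap.

**Lemma 1** *In a trap of width $d$, the rows of $\mathbf X$ span $\mathbb R^d$ and are linearly dependent.*

*Proof:* They are dependent because $\mathbf{SX}=\mathbf 0$ and $\mathbf S\ne\mathbf 0$. Choose $\mathbf u$ with $\mathbf u^T\mathbf S\mathbf u<0$. If $\mathbf{Xg}=\mathbf 0$ for some $\mathbf g\ne\mathbf 0$, then $\mathbf u\mathbf g^T$ is a flex that violates the last condition. □

**Lemma 2** (Splitting) *Let $(\mathbf X,\mathbf S)$ be a trap on $G$. Let the vertex set be $U_1\cup U_2$, where $\Sigma=U_1\cap U_2$ is a clique, possibly empty, and no edge joins $U_1\setminus\Sigma$ to $U_2\setminus\Sigma$. If the rows $\mathbf X_\Sigma$ are linearly independent, then for $k=1$ or $k=2$ the rows $\mathbf X_{U_k}$ belong to a trap of the same width on $G[U_k]$.*

*Proof:* If $\Sigma$ is empty, read $\mathbf A=\mathbf 0$ and $\mathbf K=\mathbf 0$ below. Otherwise choose $\mathbf M$ with $\mathbf X_\Sigma\mathbf M=\mathbf I$.

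We first split the stress. Let $\mathbf S'$ retain the entries of $\mathbf S$ that have an index in $U_1\setminus\Sigma$, and be zero elsewhere. Then $\mathbf S'\mathbf X$ vanishes outside the rows $\Sigma$. Call these rows $\mathbf F$. The symmetry of $\mathbf X^T\mathbf S'\mathbf X$ says that $\mathbf X_\Sigma^T\mathbf F=\mathbf F^T\mathbf X_\Sigma$. Multiplying on the left by $\mathbf M^T$ gives $\mathbf F=\mathbf A\mathbf X_\Sigma$ with $\mathbf A=(\mathbf{FM})^T$. Hence $\mathbf{FM}=\mathbf A$, so $\mathbf A$ is symmetric.

Pad $\mathbf A$ with zeros and put $\mathbf S_1=\mathbf S'-\mathbf A$ and $\mathbf S_2=\mathbf S-\mathbf S_1$. Each $\mathbf S_k$ vanishes outside $U_k\times U_k$, is supported on $G$, and satisfies $\mathbf S_k\mathbf X=\mathbf 0$. One of them is not positive semidefinite. The rest of the argument is symmetric, so let it be $\mathbf S_1$.

Let $\mathbf V$ be a flex on $G[U_1]$. As $\Sigma$ is a clique, $\mathbf X_\Sigma\mathbf V_\Sigma^T$ is skew-symmetric. So is

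$$
\mathbf K=\mathbf M\mathbf V_\Sigma-\mathbf V_\Sigma^T\mathbf M^T+\mathbf M\mathbf X_\Sigma\mathbf V_\Sigma^T\mathbf M^T,
$$

and $\mathbf X_\Sigma\mathbf K=\mathbf V_\Sigma$. Setting $\mathbf V=\mathbf{XK}$ on $U_2$ therefore extends $\mathbf V$ to a flex on $G$ with $\mathbf S_2\mathbf V=\mathbf 0$. It follows that $\operatorname{tr}(\mathbf V^T\mathbf S_1\mathbf V)=\operatorname{tr}(\mathbf V^T\mathbf S\mathbf V)\ge0$. □

The majorization algorithm of Pietersz & Groenen (2004) sweeps through the rows and replaces $\mathbf x_i$ by $\mathbf x_i^+=\mathbf z/\|\mathbf z\|$. In the present notation,

$$
\mathbf z=(\lambda+s_{ii})\mathbf x_i-(\mathbf{SX})_i,\qquad \lambda=\lambda_{\max}\Big(\sum_{j\ne i}w_{ij}\mathbf x_j\mathbf x_j^T\Big).
$$

The row is left alone if $\mathbf z=\mathbf 0$. We call a local minimum $\mathbf X^*$ *attracting* if, from every start in some neighbourhood and for every row order, the iterates converge to a point with value $f(\mathbf X^*)$. The next lemma is the usual capture argument for analytic functions (Absil, Mahony & Andrews 2005).

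**Lemma 3** *A local minimum $\mathbf X^*$ is attracting if $|s_{ii}|<\max_{j\ne i}w_{ij}$ for every row $i$ that has a nonzero weight.*

*Proof:* Rows without weights never move. For the others $\lambda\ge\max_{j\ne i}w_{ij}$. So near $\mathbf X^*$ the update is continuous, it fixes $\mathbf X^*$, and $\|\mathbf z\|$ lies between positive constants.

The majorizing function is a constant minus $2\langle\mathbf z,\cdot\rangle$, so an update lowers $f$ by at least $\|\mathbf z\|\,\|\mathbf x_i^+-\mathbf x_i\|^2$. Projecting $\mathbf z$ on $\mathbf x_i^\perp$ gives $\|(\mathbf{SX})_i\|\le\|\mathbf z\|\,\|\mathbf x_i^+-\mathbf x_i\|$. Since $\mathbf{SX}$ is a Lipschitz function of $\mathbf X$, a full sweep near $\mathbf X^*$ satisfies

$$
f(\mathbf X)-f(\mathbf X^+)\ge c\|\mathbf X^+-\mathbf X\|^2,\qquad \|\mathbf{SX}\|\le C\|\mathbf X^+-\mathbf X\|.
$$

Put $\Delta=f-f(\mathbf X^*)$, which is locally nonnegative. Łojasiewicz's inequality gives $\Delta^{1-\nu}\le C'\|\mathbf{SX}\|$ locally, for some $\nu\in(0,1)$. By concavity,

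$$
\Delta(\mathbf X)^\nu-\Delta(\mathbf X^+)^\nu\ge c'\|\mathbf X^+-\mathbf X\|.
$$

The total length of the run is thus at most $\Delta(\mathbf X^{(0)})^\nu/c'$. From a close enough start the iterates stay in the neighbourhood and converge. At the limit $\mathbf{SX}=\mathbf 0$, so $\Delta=0$. □

The last lemma produces local minima. We write $\mathbf 1_i$ for the unit vectors of $\mathbb R^n$ and $\mathbf e_k$ for those of $\mathbb R^d$.

**Lemma 4** *Let the weights be positive exactly on the edges of $G$. Suppose that we are given*

- *a configuration $\mathbf X\in\mathbb R^{n\times d}$ and an edge $pq$ with $\mathbf x_p=\mathbf x_q$;*
- *a matrix $\mathbf S_0\succeq0$ supported on $G$ with $\mathbf S_0\mathbf X=\mathbf 0$, and a vector $\mathbf u\in\ker\mathbf S_0$ with $u_p\ne u_q$;*
- *a set $J$ of rows spanning $\mathbb R^d$ and a constant $C$ such that every configuration $\tilde{\mathbf X}\in\mathbb R^{n\times d}$ satisfies*

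$$
|\langle\tilde{\mathbf x}_p-\tilde{\mathbf x}_q,\tilde{\mathbf x}_j\rangle|\le C(\eta+\sigma)\quad(j\in J),\qquad \sigma^2:=\operatorname{tr}(\tilde{\mathbf X}^T\mathbf S_0\tilde{\mathbf X}). \tag{4}
$$

*Then there are targets arbitrarily close to $\mathbf{XX}^T$ for which $\mathbf X$ is an attracting local minimum that is not optimal. If $\mathbf S_0=\mathbf 0$, they differ from $\mathbf{XX}^T$ only in that $r_{pq}<1$.*

*Proof:* Near $\mathbf X$, the $d$th singular value of $\tilde{\mathbf X}_J$ is bounded away from zero. So (4) gives $\|\tilde{\mathbf x}_p-\tilde{\mathbf x}_q\|^2\le C_0(\eta^2+\sigma^2)$ there. For $0<\delta\le1$ put

$$
\mathbf S=\delta\big(\mathbf S_0-C_0^{-1}(\mathbf 1_p-\mathbf 1_q)(\mathbf 1_p-\mathbf 1_q)^T\big).
$$

Take $r_{ij}=y_{ij}-s_{ij}/w_{ij}$ on the edges and $r_{ij}=y_{ij}$ elsewhere. Since $\mathbf{SX}=\mathbf 0$, the matrix $\mathbf S$ is the stress of $\mathbf X$, diagonal included. By (2), near $\mathbf X$,

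$$
f(\tilde{\mathbf X})-f(\mathbf X)\ge\delta\sigma^2-\delta(\eta^2+\sigma^2)+\eta^2\ge0 .
$$

The minimum is not optimal because $\mathbf u^T\mathbf S\mathbf u<0$. Lemma 3 applies for small $\delta$. □

## 4 The Threshold and Its Complexity

A graph is *chordal* if every cycle of length at least four has a chord. Its maximal cliques can then be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree (Blair & Peyton 1993). Each link of the tree carries a *separator*, the intersection of the two cliques that it joins.

Deleting the links whose separators have fewer than two vertices cuts the tree into subtrees. The unions of their cliques are the *blocks* of $G$, that is, its maximal 2-connected subgraphs, bridges and isolated vertices. The separators that remain within a block are its minimal vertex separators, so they do not depend on the choice of tree.

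A set of coloured vertices is *rainbow* if its colours are all different. Given a subtree, we call a colouring of the union of its cliques *admissible* if neither this union nor any separator of the subtree is rainbow. Adjacent vertices may share a colour. Define

$$
\kappa(G)=\text{the largest number of colours in an admissible colouring of a block of }G .
$$

Let $\omega(G)$ be the size of the largest clique.

**Theorem 1** (Exact threshold) *A chordal pattern $G$ is safe at rank $d$ if and only if $d>\kappa(G)$. More precisely:*

*(a) If $d>\kappa(G)$, every second-order point is optimal, for all weights supported on $G$ and all targets.*

*(b) Let $2\le d\le\kappa(G)$, and fix any positive weights on the edges of $G$. There are targets, arbitrarily close to a correlation matrix, for which (1) has an attracting local minimum that is not optimal. If $d\ge\omega(G)$, it is not a global minimum of (1).*

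Part (a) applies to any pattern through a chordal graph that contains it. It also holds for every twice continuously differentiable convex function $\phi$ of the entries $y_{ij}$ on $G$, including linear ones. Indeed, with $s_{ij}=\frac12\partial\phi/\partial y_{ij}$, a non-optimal second-order point is again a trap, since the second derivatives of $\phi$ do not contribute along a flex.

The targets in part (b) may have entries slightly above one. Positive definite targets are treated in Sections 5.2 and 5.3.

### 4.1 Proof of Theorem 1(a)

We show that a trap of width $d$ forces $d\le\kappa(G)$. As long as some separator has independent rows, apply Lemma 2 to the two sides of its link. We arrive at a trap of width $d$ on the union $U$ of a subtree in which every separator has dependent rows. The rows are nonzero, so these separators have at least two vertices, and the subtree lies within one block.

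We now pass from vectors to colours by means of a flag of subspaces, a standard device in matroid theory. By Lemma 1, the rows in $U$ contain a basis of $\mathbb R^d$. Let $L_k$ be the span of its first $k$ members. Give $i\in U$ the colour

$$
\min\{k:\mathbf x_i\in L_k\}.
$$

All $d$ colours occur. The rows of a rainbow set are independent, because in order of colour each lies outside the span of its predecessors. Hence no separator of the subtree is rainbow. By Lemma 1, neither is $U$. The colouring is admissible.

It remains to extend it to the whole block, one clique at a time. A new clique brings at least one new vertex, and we give each new vertex a new colour. If the separator through which the clique is attached is rainbow, we merge two of its colours. This preserves admissibility and does not lower the number of colours. Thus $\kappa(G)\ge d$. □

### 4.2 Proof of Theorem 1(b)

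By merging colours, we find a block $B$ with an admissible colouring that uses exactly the colours $1,\dots,d$. Colour the other vertices arbitrarily with these colours. Put $\mathbf x_i=\mathbf e_k$ when $i$ has colour $k$.

Let $P$ be the set of edges of $B$ whose ends have the same colour. Call two members of $P$ *linked* if they lie in a common clique. By admissibility, every separator and every maximal clique of $B$ contains a member of $P$. Walking along the clique tree shows that any two members of $P$ are joined by a chain of linked members.

For $\alpha=ik\in P$ put $\boldsymbol\gamma_\alpha=(\mathbf 1_i-\mathbf 1_k)/(i-k)$, and let $\mathbf u=(1,2,\dots,n)^T$. Then $\boldsymbol\gamma_\alpha^T\mathbf X=\mathbf 0$ and $\boldsymbol\gamma_\alpha^T\mathbf u=1$. The matrix

$$
\mathbf S_0=\sum_{\alpha,\beta\text{ linked}}(\boldsymbol\gamma_\alpha-\boldsymbol\gamma_\beta)(\boldsymbol\gamma_\alpha-\boldsymbol\gamma_\beta)^T
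$$

is positive semidefinite, is supported on $G$, and annihilates $\mathbf X$ and $\mathbf u$. Fix $pq\in P$. We check (4) with $J=B$.

Write $\mathbf g_\alpha=\tilde{\mathbf X}^T\boldsymbol\gamma_\alpha$. Then $\sigma^2$ is the sum of $\|\mathbf g_\alpha-\mathbf g_\beta\|^2$ over the linked pairs. Following chains gives $\|\mathbf g_\alpha-\mathbf g_{pq}\|=O(\sigma)$ for every $\alpha\in P$.

Given $j\in B$, choose $\alpha=ik\in P$ in a clique that contains $j$. Since $y_{ij}=y_{kj}$,

$$
(i-k)\langle\mathbf g_\alpha,\tilde{\mathbf x}_j\rangle=(\tilde y_{ij}-y_{ij})-(\tilde y_{kj}-y_{kj})=O(\eta),
$$

because each bracket belongs to an edge or is a vanishing diagonal term. Therefore $\langle\mathbf g_{pq},\tilde{\mathbf x}_j\rangle=O(\eta+\sigma)$, which is (4).

Lemma 4 gives the local minimum. The last assertion follows from the completion theorem. □

### 4.3 Complexity

**Proposition 1** *Deciding whether a given chordal pattern is safe at a given rank is coNP-complete.*

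*Proof:* An admissible colouring certifies that a pattern is unsafe. For hardness, let $H$ be a graph on $\{1,\dots,m\}$, $m\ge3$, with at least one edge, and let $\tau$ be the size of its smallest vertex cover. Build $G$ from a clique on $\{0,1,\dots,m\}$ by adding, for each edge $ij$ of $H$, a vertex adjacent to $0$, $i$ and $j$. Then $G$ is chordal and 2-connected, and its separators are the triples $\{0,i,j\}$.

Give $0$ and a smallest vertex cover one common colour, and all other vertices their own. This shows $\kappa(G)\ge n-\tau$.

Conversely, in an admissible colouring, choose one representative of each colour, with $0$ among them. Every triple $\{0,i,j\}$ contains a vertex that is not a representative. So the non-representatives include a vertex cover of $H$, and $\kappa(G)\le n-\tau$. Deciding whether $\kappa(G)\ge d$ is thus as hard as the vertex cover problem. □

## 5 Results for Particular Patterns

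We first evaluate the threshold. Next, we turn to positive definite targets, for the trigger swap and for bands. Finally, we drop chordality at rank three.

### 5.1 Values of the Threshold

The *band of half-width $b$* has the edges $ij$ with $0<|i-j|\le b$. The ratchet cap is the case $b=1$. The *trigger swap pattern* has all edges that meet $\{1,2\}$.

**Proposition 2** *The least safe ranks are as in Table 1. Moreover, every 3-connected chordal pattern has $\kappa(G)>n/3$.*

Table 1: The rank at which exact fits to correlation matrices always exist, and the least safe rank. For bands $n\ge b+2$, and for the trigger swap $n\ge4$.

| Pattern | $\omega(G)$ | $\kappa(G)+1$ |
|---|---|---|
| Ratchet cap, $b=1$ | $2$ | $2$ |
| Five diagonals, $b=2$ | $3$ | $4$ |
| Seven diagonals, $b=3$ | $4$ | $\lfloor n/2\rfloor+3$ |
| Band, $b\ge2$ | $b+1$ | $n+1-\lceil (n-b-1)/(b-1)\rceil$ |
| Trigger swap | $3$ | $n$ |

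*Proof:* The blocks of the ratchet cap are single edges, so $\kappa=1$. The only separator of the trigger swap is $\{1,2\}$, so $\kappa=n-1$.

For $b\ge2$ the band is one block. Its separators are the $n-b-1$ intervals of $b$ consecutive indices within $\{2,\dots,n-1\}$. A colouring with $k$ colours has $n-k$ pairs of successive vertices of the same colour. Each separator must contain such a pair, and a pair lies in at most $b-1$ separators. Hence $n-k\ge t:=\lceil(n-b-1)/(b-1)\rceil$. Equality is attained by starting from distinct colours and merging those of $i$ and $i+1$ for $i=b+s(b-1)$, $0\le s<t$.

Now let $G$ be 3-connected and chordal. The claim is clear if $G$ is complete. Otherwise root the clique tree, and let $\ell$ cliques have no child. Each of them has a vertex that lies in no separator. Giving these $\ell$ vertices their own colours, and all others a common colour, shows $\kappa>\ell$.

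For a second bound, add the cliques from the root downwards as in Section 4.1, giving new vertices new colours and merging two colours whenever a separator $\Sigma$ is rainbow. Suppose that a merge occurs at a clique that has a child.

- If the clique has at least two new vertices, charge the merge to two of them.
- If it has only one, the separator of a child shares at least two vertices with $\Sigma$. Merge the colours of those two, so that this child needs no merge. Charge the merge to the new vertex and to a new vertex of the child.

Charge a merge at a childless clique to one new vertex. No vertex is charged twice, so there are at most $(n+\ell)/2$ merges. Thus $2\kappa\ge n-\ell$, and $3\kappa>n$. □

For thirty rates and seven diagonals, four factors give an exact fit to any correlation matrix, but eighteen are needed for safety.

### 5.2 The Trigger Swap and Five Diagonals

**Proposition 3** *Let the weights be positive exactly on the pattern.*

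*(a) Consider the trigger swap with $3\le d\le n-1$, or five diagonals with $d=3$ and $n\ge4$. There is a positive definite target for which an exact fit exists and (1) has an attracting local minimum with $f>0$.*

*(b) For the trigger swap with $d\ge3$, a non-optimal second-order point can exist only if $|r_{1j}|=|r_{2j}|$ for at least $d-1$ indices $j\ge3$.*

*Proof:* (a) For the trigger swap take $pq=12$ and $\mathbf x_1=\mathbf x_2=\mathbf e_1$. Choose the other rows from $\mathbf e_2,\dots,\mathbf e_d$, using each at least once. For five diagonals take $pq=23$ and the rows $\mathbf e_2,\mathbf e_1$, followed by $\mathbf e_1,\mathbf e_3,\mathbf e_2$ repeated periodically.

In both cases let $J$ consist of $p$, $q$ and their common neighbours. These rows span $\mathbb R^d$, and (4) holds with $\mathbf S_0=\mathbf 0$ by the calculation in Section 4.2. Lemma 4 gives a target with $0<r_{pq}<1$ and $r_{ij}=0$ on all other edges. Setting the unweighted off-diagonal entries to zero makes it positive definite. The completion theorem supplies the exact fit.

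(b) If $\mathbf x_1$ and $\mathbf x_2$ were independent, Lemma 2 would lead to a trap on a triangle, and Lemma 1 would give $d\le2$. So $\mathbf x_2=\pm\mathbf x_1$. By Lemma 1, at least $d-1$ rows $\mathbf x_j$ are not parallel to $\mathbf x_1$. For such a $j$, row $j$ of $\mathbf{SX}=\mathbf 0$ gives $s_{jj}=0$.

Choose a unit vector $\mathbf g$ orthogonal to $\mathbf x_1$ and $\mathbf x_j$. Then $\mathbf V=\mathbf 1_j\mathbf g^T$ is a flex with $h(\mathbf V)=0$, so it lies in the kernel of the semidefinite form $h$. Pairing it with $\mathbf 1_1\mathbf g^T$ and $\mathbf 1_2\mathbf g^T$ gives $s_{1j}=s_{2j}=0$. Hence $r_{1j}=y_{1j}=\pm y_{2j}=\pm r_{2j}$. □

Pietersz and Groenen used $r_{ij}=0.6+0.4e^{-0.1|i-j|}$, for which $0<r_{1j}<r_{2j}$ when $j\ge3$. In both of their experiments, therefore, every second-order point is an exact fit. For the ratchet cap this is due to the pattern alone. For the trigger swap it depends on the target.

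### 5.3 Bands with Positive Definite Targets

The growth with $n$ in Table 1 does not depend on targets outside the set of correlation matrices, at least when $b\ge5$.

**Theorem 2** *Let $b\ge5$, $m\ge4$, $n=mb$ and $d=n-4m+2$. There are zero–one weights supported on the band of half-width $b$, and a positive definite correlation matrix $\mathbf R$, such that (1) has both an exact fit and an attracting local minimum with $f>0$.*

The construction starts from a ring of vectors wound once around a circle, the twisted state known from oscillator networks (Wiley, Strogatz & Girvan 2006). In a higher dimension such a ring can slip off the circle. We block each direction of escape with one uncorrelated asset.

*Proof:* Put $N=4m$ and $\theta=2\pi/N$. Take a cycle on the vertices $1,\dots,N$, and place vertex $k$ at angle $(k-\frac12)\theta$ on the unit circle in the plane of $\mathbf e_1,\mathbf e_2$. For $t=1,\dots,m$, let

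$$
Q_t=\{t,\ 2m+1-t,\ 2m+t,\ 4m+1-t\}.
$$

These four points form a rectangle, so they cut the circle into arcs shorter than $\pi$. For each $t$, add $b-4$ vertices, each adjacent to the four members of $Q_t$. The added vertices receive the rows $\mathbf e_3,\dots,\mathbf e_d$, one each. This defines $\mathbf X$. Give weight one to the edges just described.

To fit the graph into the band, list $Q_1$ in the order shown, then its added vertices, then $Q_2$, and so on. Every edge lies within one group of $b$ vertices or joins corresponding positions in successive groups.

Let $r_{ij}=\cos\theta+\delta$ for all distinct cycle vertices $i,j$, and let all other off-diagonal entries be zero. For small $\delta>0$, $\mathbf R$ is positive definite. As $d\ge b+1$, the completion theorem gives an exact fit, whereas $f(\mathbf X)=N\delta^2$.

The stress of $\mathbf X$ is $\delta\mathbf T$ on the cycle and zero elsewhere. Here $\mathbf T=2\cos\theta\,\mathbf I-\mathbf A$, with $\mathbf A$ the adjacency matrix of the cycle. Appendix A shows that the cycle rows $\tilde{\mathbf X}_c$ of any configuration near $\mathbf X$ satisfy

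$$
\operatorname{tr}(\tilde{\mathbf X}_c^T\mathbf T\tilde{\mathbf X}_c)\ge-C\eta^2, \tag{5}
$$

with $C$ independent of $\delta$. By (2), $f(\tilde{\mathbf X})-f(\mathbf X)\ge(1-C\delta)\eta^2$. For small $\delta$, $\mathbf X$ is a local minimum and Lemma 3 applies. □

### 5.4 Arbitrary Patterns at Rank Three

We call a graph a *cactus* if each of its blocks is a vertex, an edge or a cycle. It need not be connected.

**Theorem 3** *A pattern is safe at rank 3 if and only if it is a cactus. Every other pattern supports weights for which, with a suitable target, (1) has an attracting non-global local minimum at $d=3$.*

*Proof:* Suppose that a cactus has a trap of width 3. By Lemma 2, one of its blocks has one, and by Lemma 1 that block is a cycle.

If $\mathbf S$ is nonzero on every edge of the cycle, then $\mathbf{SX}=\mathbf 0$ is a three-term recurrence. All rows then lie in a plane, contrary to Lemma 1.

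Otherwise $\mathbf S$ is a direct sum of irreducible tridiagonal matrices along paths. One of these, on a path $i_1,\dots,i_s$, is not positive semidefinite, and $s\ge2$ because the rows of $\mathbf X$ are nonzero. Reading $\mathbf{SX}=\mathbf 0$ from one end shows that all rows on this path equal $\pm\mathbf x_{i_1}$, and that the vector of these signs is in the kernel.

Take $\mathbf u$ supported on the path with $\mathbf u^T\mathbf S\mathbf u<0$. By subtracting a multiple of the sign vector, arrange that $u_{i_1}=0$. Let $j$ be the neighbour of $i_s$ other than $i_{s-1}$, and choose $\mathbf g\ne\mathbf 0$ orthogonal to $\mathbf x_{i_1}$ and $\mathbf x_j$. Then $\mathbf u\mathbf g^T$ is a flex that contradicts the definition of a trap.

Conversely, a graph that is not a cactus contains two vertices joined by three internally disjoint paths $P_1,P_2,P_3$, where $P_2$ and $P_3$ have interior vertices. Put weight one on their edges and zero elsewhere. Assign $\mathbf e_1$ to $P_1$, and $\mathbf e_2$ and $\mathbf e_3$ to the interiors of $P_2$ and $P_3$. The remaining rows are arbitrary.

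Choose an edge $pq$ of $P_1$. Let $\mathbf S_0$ be the sum of the Laplacian matrices of the two interiors and of the two parts of $P_1-pq$. Let $\mathbf u$ be the indicator vector of the part that contains $p$.

Within each of these four paths, the rows of $\tilde{\mathbf X}$ differ by $O(\sigma)$. Each interior is joined to both parts of $P_1-pq$ by an edge with $y_{ij}=0$. So $\langle\tilde{\mathbf x}_p,\tilde{\mathbf x}_j\rangle$ and $\langle\tilde{\mathbf x}_q,\tilde{\mathbf x}_j\rangle$ are $O(\eta+\sigma)$ for every $j$ in either interior. Also $\langle\tilde{\mathbf x}_p-\tilde{\mathbf x}_q,\tilde{\mathbf x}_p\rangle=1-\tilde y_{pq}=O(\eta)$. Thus (4) holds, and Lemma 4 gives a non-optimal attracting local minimum.

The three paths lie in a chordal graph whose cliques have at most three vertices. By the completion theorem, this minimum is not global. □

## 6 Conclusions

For a chordal pattern of weights, the largest clique determines the rank at which an exact fit to a correlation matrix always exists. The separators determine the rank at which every local minimum is optimal for every symmetric target. The two ranks agree for the ratchet cap, while for the trigger swap they are $3$ and $n$.

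The threshold is a worst-case statement, and Proposition 3(b) shows that the bad targets can be exceptional. Safety concerns second-order points, and we have not proved that majorization avoids saddle points. Two questions remain open: a description of all safe non-chordal patterns for $d\ge4$, and the exact threshold for positive definite targets, beginning with the bands $b=3$ and $b=4$.

## A Proof of Inequality (5)

Let $\mathbf Z\in\mathbb R^{N\times2}$ hold the first two coordinates of the cycle rows of $\mathbf X$, so that $\mathbf{TZ}=\mathbf 0$. For $\boldsymbol\xi\in\mathbb R^N$, let $\ell_t(\boldsymbol\xi)$ be the distance from $\boldsymbol\xi_{Q_t}$ to the column space of $\mathbf Z_{Q_t}$. We first show that there are $c,C_1>0$ such that, for all $t$,

$$
\boldsymbol\xi^T\mathbf T\boldsymbol\xi+C_1\ell_t(\boldsymbol\xi)^2\ge c\|\boldsymbol\xi\|^2\qquad\text{whenever }\xi_1=\xi_2=0. \tag{6}
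$$

By compactness, it suffices to show that $\boldsymbol\xi^T\mathbf T\boldsymbol\xi>0$ when such a $\boldsymbol\xi$ is nonzero and $\ell_t(\boldsymbol\xi)=0$. The first two rows of $\mathbf Z$ are independent, so $\boldsymbol\xi$ is not in the column space of $\mathbf Z$. Subtracting a vector of that space leaves $\boldsymbol\xi^T\mathbf T\boldsymbol\xi$ unchanged, and we can choose it to leave a nonzero vector that vanishes on $Q_t$.

Away from $Q_t$, the matrix $\mathbf T$ is a direct sum of path matrices. A path with $s$ vertices has least eigenvalue $2\cos\theta-2\cos(\pi/(s+1))$. This is positive, because the corresponding arc has length $(s+1)\theta<\pi$. So (6) holds.

Now let $\tilde{\mathbf X}$ tend to $\mathbf X$. Both sides of (5) are invariant under rotation. After a rotation close to the identity, $\tilde{\mathbf x}_1=\mathbf x_1$ and $\tilde{\mathbf x}_2$ lies in the plane of $\mathbf e_1,\mathbf e_2$. Write $\tilde{\mathbf X}_c=[\tilde{\mathbf Z}\ \ \boldsymbol\Xi]$, where the first two rows of $\boldsymbol\Xi$ vanish.

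The rows of $\tilde{\mathbf Z}$ have length $1+O(\|\boldsymbol\Xi\|^2)$. Successive rows have inner product $\cos\theta+O(\eta+\|\boldsymbol\Xi\|^2)$. Since $\sin\theta\ne0$ and the first row is fixed, $\|\tilde{\mathbf Z}-\mathbf Z\|=O(\eta+\|\boldsymbol\Xi\|^2)$. With $\mathbf{TZ}=\mathbf 0$, this gives

$$
\operatorname{tr}(\tilde{\mathbf Z}^T\mathbf T\tilde{\mathbf Z})=O(\eta^2+\|\boldsymbol\Xi\|^4). \tag{7}
$$

Each column $\boldsymbol\xi$ of $\boldsymbol\Xi$ equals $\tilde{\mathbf X}_c\mathbf x_j$ for one added vertex $j$, attached to some $Q_t$. Write $\tilde{\mathbf x}_j=(\mathbf a,\mathbf a')$ with $\mathbf a\in\mathbb R^2$. The entries of $\tilde{\mathbf Z}\mathbf a+\boldsymbol\Xi\mathbf a'$ on $Q_t$ are $\tilde y_{ij}=\tilde y_{ij}-y_{ij}=O(\eta)$. Moreover, $\ell_t(\mathbf{Za})=0$ and $\|\boldsymbol\Xi\mathbf a'-\boldsymbol\xi\|=o(\|\boldsymbol\Xi\|)$. Hence

$$
\ell_t(\boldsymbol\xi)\le O(\eta)+o(\|\boldsymbol\Xi\|).
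$$

Summing (6) over the columns of $\boldsymbol\Xi$ and adding (7), we obtain

$$
\operatorname{tr}(\tilde{\mathbf X}_c^T\mathbf T\tilde{\mathbf X}_c)\ge(c-o(1))\|\boldsymbol\Xi\|_F^2-O(\eta^2).
$$

The first term is nonnegative close to $\mathbf X$, which proves (5). □
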